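# Dynamic Net Metering for Energy Communities: A Proof by One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Alahmed and Tong on Dynamic Net Energy Metering (D-NEM). The setting is theirs: one billing interval without storage, price-taking members with concave additive utilities and invertible marginal utilities, and a sell rate no larger than the buy rate. The theorem says that D-NEM satisfies four pricing axioms, is a Stackelberg equilibrium, and attains the centralized maximum of welfare. The proof observes that the linear D-NEM payment never exceeds the net metering bill and equals it at the community's induced net consumption. The classical first-welfare-theorem argument then gives one inequality, valid for every group of members. Individual rationality, welfare optimality, and group rationality are special cases of it. Invertibility can be dropped if indifferent members follow a prescribed tie-breaking rule.

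## I. Introduction

Consider households that share one meter under a net energy metering (NEM) tariff. The distribution system operator (DSO) charges the community $\pi^+$ per unit of net import and credits it $\pi^-\le\pi^+$ per unit of net export. A community operator divides this bill through internal prices, and each member chooses its own consumption in response.

Alahmed and Tong [1] introduced D-NEM, which posts a single price determined by the community's total generation. Their main result, [1, Theorem 1], says that D-NEM solves the operator's bi-level pricing problem and loses no welfare relative to central scheduling. This includes showing that D-NEM is admissible: in particular, the operator breaks even and no member would do better alone. The purpose of this paper is to prove all of that with less work.

### A. Related Work

Three lines of work are relevant.

The first computes optimal schedules and compares them. The proof in [1] replaces the members' problems by their Karush–Kuhn–Tucker (KKT) conditions. It solves the centralized problem separately, using the two-threshold solution of [2]. It checks individual rationality in nine cases, written out for one device with non-binding limits, and group rationality in nine more. The extension to operating envelopes [3] also uses Lagrangians and a separately solved centralized problem. For a model with deferrable demand, Jeon, Tong, and Zhao [4] write the NEM bill as a maximum of two linear functions, and they obtain individual rationality from a price at least as favorable as NEM. Both observations are close to the first step of our proof. Their pricing rule differs from D-NEM, and their welfare guarantee is asymptotic.

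The second studies sharing through cores and competitive equilibria. Chakraborty et al. [5] give a core allocation for fixed consumption in which everyone pays the rate that the community faces. Zhao [6] finds a closed-form competitive equilibrium, lying in the core, for a net-metered microgrid. Alahmed and Tong [7] prove that the core of the community game is nonempty through balancedness. Recent papers [8], [9] relate competitive equilibria to welfare optima in other community models. In [8], the prices are multipliers of the centralized program, obtained from strong duality.

The third is classical, and our method is taken from it. Adding up the agents' best-response inequalities at a common price proves the first welfare theorem [10] and shows that competitive allocations lie in the core [11]. The same step underlies Everett's sufficiency theorem for multipliers [12] and Owen's core allocation [13]. We claim no novelty for this idea. The contribution is to show that it applies directly to the D-NEM formula and replaces the whole argument of [1]. No result from the cited papers is assumed.

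### B. Summary of Results and Contributions

Under the assumptions of [1], restated in Sec. II, we show that for every group $\mathcal H$ of members,

$$
\text{welfare of }\mathcal H\text{ on its own NEM meter, under any schedule}\ \le\ \text{total surplus of }\mathcal H\text{ under D-NEM}.
$$

Equality holds for the whole community at the D-NEM schedule. This one statement replaces the separate parts of the original proof.

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Individual rationality | Standalone optimum from [2], nine cases | $\mathcal H$ is one member |
| Maximum welfare | Centralized optimum solved, then matched | $\mathcal H$ is the whole community |
| Optimality of the pricing rule | KKT reformulation with linear payments | The same bound, for all payment rules |
| Group rationality | Nine further cases | $\mathcal H$ is arbitrary |

The proof is also lighter than the general duality route. It needs no theorem asserting that a multiplier exists, and no step identifying that multiplier with the D-NEM price. Multiple devices and binding consumption limits need no separate treatment.

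Theorems 1 and 2 below contain the theorems with the same numbers in [1]. Sec. V covers non-invertible marginal utilities, with prescribed tie-breaking. The suboptimal storage policy of [1, Sec. V] is not part of those theorems and is not treated here.

### C. Notations and Nomenclature

We mostly keep the symbols of [1]. Vectors are bold, $[z]^+=\max\{z,0\}$, and $[z]^-=\max\{-z,0\}$. For a set $\mathcal H$ of members, $z_{\mathcal H}=\sum_{i\in\mathcal H}z_i$ and $g_{\mathcal H}=\sum_{i\in\mathcal H}g_i$. A star marks the D-NEM outcome.

## II. Energy Community Model

The model and axioms in this section and the next are those of [1].

### A. Member Resources

Member $i\in\mathcal N=\{1,\dots,N\}$ has random generation $g_i\ge0$ and $K$ devices. It chooses a consumption bundle $\boldsymbol d_i$, which fixes its net consumption $z_i$:

$$
\boldsymbol d_i\in\mathcal D_i=\prod_{k=1}^K[\underline d_{ik},\overline d_{ik}]\subset\mathbb R_+^K,\qquad z_i=\mathbf 1^\top\boldsymbol d_i-g_i .
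$$

So that expected welfare is defined and finite, policies are measurable and each $g_i$ has finite mean. Statements about a single realization of $\boldsymbol g=(g_1,\dots,g_N)$ need neither convention.

### B. Community Pricing and Member Surplus

A pricing policy $\chi$ assigns payment functions $P_i^\chi$ to each realization $\boldsymbol g$. The surplus of member $i$ is

$$
S_i^\chi=U_i(\boldsymbol d_i)-P_i^\chi(z_i),\qquad U_i(\boldsymbol d_i)=\sum_k U_{ik}(d_{ik}).
$$

Each $U_{ik}$ is continuous and concave. In [1] it is also nondecreasing and continuously differentiable, and its derivative $L_{ik}$ has an inverse $f_{ik}$. We need only one consequence of these further hypotheses, stated as Assumption 1 below.

### C. Standalone Prosumers Under DSO Pricing

For rates $0\le\pi^-\le\pi^+$, the DSO's bill is

$$
P^{\rm NEM}(z)=\pi^+[z]^+-\pi^-[z]^- .
$$

A group $\mathcal H\subseteq\mathcal N$ with its own meter and feasible schedule $\boldsymbol d=(\boldsymbol d_i)_{i\in\mathcal H}$ obtains the welfare

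$$
w_{\mathcal H}(\boldsymbol d)=\sum_{i\in\mathcal H}U_i(\boldsymbol d_i)-P^{\rm NEM}(z_{\mathcal H}). \tag{1}
$$

Thus $w_{\{i\}}$ is the standalone surplus of member $i$, and $w_{\mathcal N}$ is the objective of a central scheduler.

### D. Axiomatic Community Pricing

**Axiom 1** (Uniform payment function). Members with equal net consumption pay equal amounts.

**Axiom 2** (Monotonicity and cost-causation). The payment is nondecreasing in net consumption and vanishes at zero.

**Axiom 3** (Individual rationality). $S_i^\chi\ge\max_{\boldsymbol d_i\in\mathcal D_i}w_{\{i\}}(\boldsymbol d_i)$ for every $i$.

**Axiom 4** (Profit neutrality). $\sum_iP_i^\chi(z_i)=P^{\rm NEM}(z_{\mathcal N})$.

As in the proofs of [1], Axioms 3 and 4 refer to the consumption that members choose under $\chi$. The policies satisfying all four axioms form the set $\mathcal A$ and are said to obey the *cost-causation principle*.

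## III. Decentralized Welfare Maximization

### A. Members' Optimal Consumption Policy

Members take the announced payment function as given. Their optimal policy $\psi^*$ answers $\chi$ with

$$
\boldsymbol d_i\in\operatorname*{argmax}_{\boldsymbol d\in\mathcal D_i}\ \big\{U_i(\boldsymbol d)-P_i^\chi(\mathbf 1^\top\boldsymbol d-g_i)\big\}. \tag{2}
$$

The bi-level problem ranges over policies $\chi$ for which this response exists. Under a linear payment $z\mapsto pz$, problem (2) separates over devices.

**Assumption 1.** For all $i$, $k$, and $p\in[\pi^-,\pi^+]$, the function $U_{ik}(x)-px$ has exactly one maximizer $d_{ik}(p)$ on $[\underline d_{ik},\overline d_{ik}]$.

The hypotheses of [1] imply Assumption 1. Indeed, the derivative $L_{ik}(x)-p$ is nonincreasing and vanishes only at $f_{ik}(p)$, so it is positive to the left of that point and negative to the right. The unique maximizer is therefore the nearest feasible point,

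$$
d_{ik}(p)=\max\{\underline d_{ik},\min\{f_{ik}(p),\overline d_{ik}\}\}. \tag{3}
$$

### B. Operator's Optimal Pricing Policy

The operator values a pricing policy $\chi$ and a consumption policy $\psi$ by $W^{\chi,\psi}=\mathbb E\big[\sum_iS_i^\chi\big]$. If the resulting schedule $\boldsymbol d^{\chi,\psi}$ satisfies the balance condition of Axiom 4, then by (1),

$$
W^{\chi,\psi}=\mathbb E\big[w_{\mathcal N}(\boldsymbol d^{\chi,\psi})\big]. \tag{4}
$$

The operator's problem is

$$
\max_{\chi\in\mathcal A}\ W^{\chi,\psi^*}. \tag{5}
$$

### C. Stackelberg Equilibrium

A pair $(\chi^*,\psi^*)$ is a *Stackelberg equilibrium* if $\psi^*$ answers every pricing policy as in (2) and $\chi^*$ solves (5). The first requirement is the definition of $\psi^*$. What needs proof is that $\chi^*$ belongs to $\mathcal A$ and that no policy in $\mathcal A$, linear or not, does better.

## IV. Stackelberg Equilibrium Policy and Properties

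### A. Dynamic NEM

Let $f_{\mathcal N}(p)=\sum_{i,k}d_{ik}(p)$ be the total demand at price $p$. By (3), this is the function of the same name in [1].

**Dynamic NEM** [1]. The policy $\chi^*$ charges every member $P^{\chi^*}(z)=\pi^*z$, where

$$
\pi^*=\begin{cases}
\pi^+, & g_{\mathcal N}<f_{\mathcal N}(\pi^+),\\
\pi^z(g_{\mathcal N}), & f_{\mathcal N}(\pi^+)\le g_{\mathcal N}\le f_{\mathcal N}(\pi^-),\\
\pi^-, & g_{\mathcal N}>f_{\mathcal N}(\pi^-),
\end{cases} \tag{6}
$$

and $\pi^z(g_{\mathcal N})$ is a solution in $[\pi^-,\pi^+]$ of $f_{\mathcal N}(p)=g_{\mathcal N}$.

The solution is taken in $[\pi^-,\pi^+]$ as in [1, Proposition 1]. If there are several in that interval, any one may be used. The next statement only confirms that the policy is well defined.

**Proposition 1** (Net-zero zone price). *Under Assumption 1, $f_{\mathcal N}(\pi^+)\le f_{\mathcal N}(\pi^-)$ and the solution $\pi^z(g_{\mathcal N})$ in (6) exists. For any choice of solutions, $\pi^*$ is nonincreasing in $g_{\mathcal N}$, and the price and the induced schedule are measurable.*

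*Proof:* See the Appendix. ∎

Write $\boldsymbol d_i^*=(d_{ik}(\pi^*))_{k}$ for the response of member $i$, $z_i^*$ for its net consumption, and $S_i^*=U_i(\boldsymbol d_i^*)-\pi^*z_i^*$ for its surplus. Since $z_{\mathcal N}^*=f_{\mathcal N}(\pi^*)-g_{\mathcal N}$ is positive, zero, and negative in the three lines of (6), respectively,

$$
\pi^-\le\pi^*\le\pi^+,\qquad z^*_{\mathcal N}>0\Rightarrow\pi^*=\pi^+,\qquad z^*_{\mathcal N}<0\Rightarrow\pi^*=\pi^- . \tag{7}
$$

The proofs of the theorems use formula (6) only through (7).

### B. Stackelberg Equilibrium and Properties

**Theorem 1** (Equilibrium and welfare optimality). *In the model of Secs. II–III, suppose Assumption 1 holds, as it does under the hypotheses of [1]. Then:*

1. *D-NEM satisfies Axioms 1–4 for every realization of $\boldsymbol g$.*
2. *For every realization, $\boldsymbol d^*$ is the unique maximizer of $w_{\mathcal N}$ over $\prod_i\mathcal D_i$. It maximizes $\mathbb E[w_{\mathcal N}]$ over all centralized scheduling policies, uniquely up to null sets.*
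3. *$W^{\chi,\psi}\le W^{\chi^*,\psi^*}$ for every pair $(\chi,\psi)$ whose outcome is profit neutral. In particular, $(\chi^*,\psi^*)$ is a Stackelberg equilibrium.*

*Proof:* See the Appendix. ∎

Geometrically, (7) says that the line $z\mapsto\pi^*z$ supports the graph of $P^{\rm NEM}$ at $z_{\mathcal N}^*$. The line lies below the graph, so no group can get a better deal from the DSO. The line touches the graph, so the operator breaks even.

### C. Stability Under D-NEM

Let $S^*_{i,\mathcal S}$ be the surplus of member $i$ when the group $\mathcal S$ runs D-NEM as a community of its own.

**Theorem 2** (Group rationality). *Under the assumptions of Theorem 1, for every realization and all nonempty $\mathcal H\subseteq\mathcal S\subseteq\mathcal N$,*

$$
\sum_{i\in\mathcal H}S^*_{i,\mathcal H}\le\sum_{i\in\mathcal H}S^*_{i,\mathcal S}.
$$

*Proof:* See the Appendix. ∎

## V. Dynamic NEM With Ties

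A concave utility with a linear piece can leave a member indifferent among several consumption levels. The inverse $f_{ik}$ is then undefined at that price, so the formulas of [1] do not specify an outcome. The following supplement covers this case. It is not needed for Theorems 1 and 2.

**Proposition 2** (Concavity suffices). *Let each $U_{ik}$ be continuous and concave, and drop Assumption 1. There are a price $\pi^*$ and best responses $\boldsymbol d_i^*$ to it, all measurable functions of $g_{\mathcal N}$, that satisfy (7). If each community uses such a price and its members break ties accordingly, Theorems 1 and 2 hold except for the uniqueness claims.*

*Proof:* See the Appendix. ∎

## VI. Conclusion

In the single-interval model of [1], the D-NEM price is the slope of a supporting line of the NEM bill at the net consumption that this price induces. This fact and the members' own optimization give profit neutrality, individual and group rationality, maximum welfare, and equilibrium. Neither the standalone problem nor the centralized problem has to be solved along the way.

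## Appendix: Proofs

### Proof of Theorem 1

Fix $\boldsymbol g$. Since $z=[z]^+-[z]^-$,

$$
P^{\rm NEM}(z)-\pi^*z=(\pi^+-\pi^*)[z]^++(\pi^*-\pi^-)[z]^- .
$$

By (7), both terms on the right are nonnegative for every $z$, and both vanish at $z=z^*_{\mathcal N}$.

Their vanishing gives $\sum_i\pi^*z_i^*=P^{\rm NEM}(z^*_{\mathcal N})$. This is Axiom 4, and it can be rewritten as

$$
w_{\mathcal N}(\boldsymbol d^*)=\sum_{i\in\mathcal N}S_i^* . \tag{8}
$$

Their nonnegativity gives the first inequality in

$$
\boxed{\,w_{\mathcal H}(\boldsymbol d)\ \le\ \sum_{i\in\mathcal H}\big(U_i(\boldsymbol d_i)-\pi^*z_i\big)\ \le\ \sum_{i\in\mathcal H}S_i^*\,} \tag{9}
$$

for every $\mathcal H\subseteq\mathcal N$ and every feasible $\boldsymbol d$. The second inequality holds term by term, because $\boldsymbol d_i^*$ is a best response to $\pi^*$.

*Part 1.* Axioms 1 and 2 hold because everyone pays $\pi^*z$ with $\pi^*\ge0$. Axiom 3 is (9) with $\mathcal H=\{i\}$. Axiom 4 was shown above.

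*Part 2.* With $\mathcal H=\mathcal N$, (9) and (8) give $w_{\mathcal N}(\boldsymbol d)\le w_{\mathcal N}(\boldsymbol d^*)$. Equality forces every $\boldsymbol d_i$ to be a best response to $\pi^*$, so $\boldsymbol d=\boldsymbol d^*$ by Assumption 1. This holds for every $\boldsymbol g$, so the inequality passes to expectations, with equality only if $\boldsymbol d=\boldsymbol d^*$ almost surely.

*Part 3.* For a profit-neutral pair $(\chi,\psi)$, (4) and Part 2 give

$$
W^{\chi,\psi}=\mathbb E\big[w_{\mathcal N}(\boldsymbol d^{\chi,\psi})\big]\le\mathbb E\big[w_{\mathcal N}(\boldsymbol d^*)\big]=W^{\chi^*,\psi^*}.
$$

This applies to $(\chi,\psi^*)$ for every $\chi\in\mathcal A$. Since $\chi^*\in\mathcal A$ by Part 1, it solves (5). ∎

### Proof of Proposition 1

For one device, let $x$ and $x'$ be maximizers at prices $p$ and $p'$. Adding the inequalities $U_{ik}(x)-px\ge U_{ik}(x')-px'$ and $U_{ik}(x')-p'x'\ge U_{ik}(x)-p'x$ gives

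$$
(p-p')(x-x')\le0 . \tag{10}
$$

Hence $f_{\mathcal N}$ is nonincreasing, which orders the two thresholds.

If $p_n\to p$ in $[\pi^-,\pi^+]$, continuity of $U_{ik}$ makes every cluster point of the bounded sequence $d_{ik}(p_n)$ a maximizer at $p$, hence equal to $d_{ik}(p)$. So $d_{ik}$ and $f_{\mathcal N}$ are continuous, and the intermediate value theorem supplies $\pi^z(g_{\mathcal N})$.

Because $f_{\mathcal N}$ is nonincreasing, a larger $g_{\mathcal N}$ has a smaller solution. Thus $\pi^*$ is nonincreasing in $g_{\mathcal N}$, and both $\pi^*$ and $d_{ik}(\pi^*)$ are measurable. ∎

### Proof of Theorem 2

Let $\boldsymbol d$ be the D-NEM schedule of the community $\mathcal H$. Apply (8) with $\mathcal H$ as the whole community, and then (9) with $\mathcal S$ as the whole community:

$$
\sum_{i\in\mathcal H}S^*_{i,\mathcal H}=w_{\mathcal H}(\boldsymbol d)\le\sum_{i\in\mathcal H}S^*_{i,\mathcal S}.\qquad\blacksquare
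$$

### Proof of Proposition 2

By continuity and concavity, the maximizers for device $(i,k)$ at price $p$ form a nonempty interval $[a_{ik}(p),b_{ik}(p)]$. Put $A=\sum_{i,k}a_{ik}$ and $B=\sum_{i,k}b_{ik}$. Inequality (10) did not use uniqueness, so all these functions are nonincreasing, and $A(\pi^+)\le B(\pi^-)$.

If $g_{\mathcal N}<A(\pi^+)$, take $\pi^*=\pi^+$ and $d^*_{ik}=a_{ik}(\pi^+)$. If $g_{\mathcal N}>B(\pi^-)$, take $\pi^*=\pi^-$ and $d^*_{ik}=b_{ik}(\pi^-)$. Both choices satisfy (7).

Otherwise, consider the two subsets of $[\pi^-,\pi^+]$ defined by $A(p)\le g_{\mathcal N}$ and by $B(p)\ge g_{\mathcal N}$. They cover the interval, and they contain $\pi^+$ and $\pi^-$, respectively. The first consists of the prices at which some profile of best responses has total at most $g_{\mathcal N}$. It is closed, because feasible profiles form a compact set and limits of best responses are best responses. The second is closed for the same reason.

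An interval is connected, so the two sets meet. Let $\pi^*$ be their least common point. Let $\theta\in[0,1]$ be the least number with $(1-\theta)A(\pi^*)+\theta B(\pi^*)=g_{\mathcal N}$, and set

$$
d^*_{ik}=(1-\theta)\,a_{ik}(\pi^*)+\theta\, b_{ik}(\pi^*).
$$

These are best responses with $z^*_{\mathcal N}=0$, so (7) holds.

On this middle range, summing (10) over all devices shows that $\pi^*$ is nonincreasing in $g_{\mathcal N}$. Hence $\pi^*$, $a_{ik}(\pi^*)$, and $b_{ik}(\pi^*)$ are measurable. So is $\theta$, which equals $(g_{\mathcal N}-A(\pi^*))/(B(\pi^*)-A(\pi^*))$ when the denominator is positive and $0$ otherwise.

Apart from the uniqueness claims, the proofs of Theorems 1 and 2 used only (7), measurability, and the fact that each $\boldsymbol d_i^*$ is a best response to $\pi^*$. They therefore apply unchanged. ∎
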